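\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\crawl}{\textsc{CRaWl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\title{Walking in Balance:\\ What Random-Walk Networks Can Count on Graphs of Every Size and Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\crawl{} is a graph learning architecture that reads the subgraphs induced along random walks.
Its known expressiveness guarantees use networks that grow with the input.
We determine exactly which pattern densities a single \crawl{} network with mean pooling can approximate on graphs of all sizes and all degrees.
A connected pattern can be counted in this sense if and only if, in each of its bipartite blocks, the two sides differ in size by at most one.
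Thus \crawl{} counts all trees, all cliques and all non-bipartite 2-connected graphs, even those that no path comes close to covering.
Yet no choice of window size, depth or width lets it count $K_{2,4}$.
The same patterns characterize which nearly regular graphs of large degree \crawl{} can tell apart.
The obstruction disappears on dense graphs, where \crawl{} approximates every parameter that is continuous in the cut distance.
It disappears on all graphs if the walk steps back with constant probability.
\end{abstract}

\section{Introduction}

Random walks have become one of the main alternatives to message passing in graph learning.
The \crawl{} architecture of T\"onshoff, Ritzert, Wolf and Grohe \cite{crawl} samples walks, records the subgraph induced by a sliding window, applies a convolution, and pools the result into the nodes.
Much of its appeal lies in the expectation that this cheap sampling procedure gives access to all small subgraphs.

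The expressiveness theorems for \crawl{} and its successors support this expectation by letting a walk cover the structure of interest.
Covering usually requires revisiting nodes, and at degree $\Delta$ a short walk does so with probability $O(1/\Delta)$.
The networks in these theorems therefore depend on the size or the degree of the input.
A trained network, however, is fixed and is then applied to graphs of many sizes.
What can such a network count?

We answer this question exactly.
Call a connected graph \emph{balanced} if, in each of its bipartite blocks, the two sides differ in size by at most one.
Our main theorem has two parts: (1) \crawl{} approximates the density of every balanced pattern, uniformly over all graphs, and (2) it does so for no other pattern.
For example, \crawl{} cannot count $K_{2,4}$.
It can count the graph obtained from $K_{2,100}$ by joining the two hubs, although a longest path in this graph contains only five of its 102 nodes.

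The theorem locates \crawl{} relative to the Weisfeiler Leman (WL) hierarchy, whose $k$-th level determines the homomorphism counts of exactly the patterns of treewidth at most $k$ \cite{dvorak,dgr,neuen}.
Trees are balanced, so \crawl{} counts all patterns of the first level.
Cliques are balanced, so no level bounds \crawl{}.
And $K_{2,4}$ has treewidth two, so the second level already counts a pattern that is missed by \crawl{} networks of every window size.

The main difficulty lies in part (1).
At large degrees a window shows only graphs with a Hamiltonian path, and the density of a pattern without such a path has to be inferred from much larger patterns.
We prove a rigidity theorem for graph limits: the subgraphs induced by paths determine each dense cluster around a node, up to enlarging one side of a bipartite cluster and shrinking the other by the same factor.

We also show when this ambiguity can be removed.
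On dense graphs \crawl{} resolves it by itself, and so approximates parameters such as the maximum cut density with $O(n)$ walk steps.
On general graphs it suffices to let the walk step back with probability $1/2$.

\subsection{Related Work}

T\"onshoff et al.\ \cite{crawl} show that \crawl{} with window size $O(k^2)$ separates some graphs that $k$-WL does not.
They also give graphs that 1-WL separates but whose walk features are nearly identically distributed.
Chen et al.\ \cite{neuralwalker}, Kim et al.\ \cite{kim} and Tichelman et al.\ \cite{wander} prove injectivity or universality for walk-based models on graphs of bounded size, using walks that together cover the input.
None of these guarantees is uniform in the size and the degree.

Counting substructures is a standard measure of expressiveness \cite{cansub}.
The patterns whose homomorphism counts are determined have been identified for $k$-WL \cite{dvorak,dgr,neuen} and for many GNN variants \cite{zhang}.
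Those classes are defined by tree-like decompositions, unlike the class found here.
Our extension from single patterns to linear combinations uses the tensor product argument of Curticapean et al.\ \cite{cdm}.

Expressiveness across graph sizes has been studied for message passing \cite{rtg,boker}, for message passing with random features \cite{nerem}, and for models that sample balls \cite{maehara}.
We normalize counts as in Frenkel's notion of convergence \cite{frenkel}, which contains both dense graph limits and Benjamini--Schramm limits \cite{lovasz}.
Our limit objects are graphons on $\sigma$-finite spaces, and our compactness argument is a version of the tail truncation in \cite{bcch}.
One step of the rigidity proof is the uniqueness of doubly stochastic scalings, which goes back to Sinkhorn \cite{sinkhorn}.
Odd cycles play a related role in the study of Hamiltonian decompositions of graphon samples \cite{bcb}.

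In graphlet sampling it is well known that a walk does not directly produce patterns without a Hamiltonian path.
The usual remedies are to walk on a space of subgraphs \cite{clwl} or to sample additional neighbors along the walk \cite{waddle}.
Our result shows that for balanced patterns the unmodified walk contains the information nevertheless.
The sampler in Section~\ref{sec:return} is close to that of \cite{waddle} and to the partially backtracking walk of Hermon \cite{hermon}.

\section{Method}

We recall the architecture of \cite{crawl} and fix what it means for one network to work on all graphs.

\subsection{Random Walk Features}

An \emph{input} is a simple graph $G$ with $n$ nodes, none of them isolated, together with an upper bound $\Delta$ on its degrees.
We suppress $\Delta$ in the notation.
The only initial node feature is
\[
x(v)=\deg(v)/\Delta\in(0,1].
\]
For regular graphs we take $\Delta$ to be the degree, so that this feature is constant.

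A network samples $m$ independent walks of length $\ell$ from every node.
Unless stated otherwise the walks are \emph{uniform}: each step goes to a uniformly random neighbor.
A \emph{non-backtracking} walk excludes the previous node whenever there is another choice.
The feature matrix of a walk has one row per position.
The row contains the current embedding of the node, and bits that tell which of the $s$ preceding nodes are equal or adjacent to it.
The \emph{window size} $s\le\ell$ is even, and a \emph{window} consists of $s+1$ consecutive rows.

\subsection{Architecture}

The initial embedding is $h^{(0)}(v)=(x(v),0,\dots,0)$.
Layer $i$ applies a filter to every window.
Let $p^{(i)}(v)$ be the mean of the filter outputs over all windows centered at $v$, or $0$ if there is no such window.
The update, with its residual connection, is
\[
h^{(i)}(v)=h^{(i-1)}(v)+U^{(i)}\big(p^{(i)}(v)\big).
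\]
All $L$ layers use the same walks.
The output is $\mathcal N(G)=R(\bar h)$, where $\bar h=\frac1n\sum_v h^{(L)}(v)$.

The filters, the updates $U^{(i)}$ and the readout $R$ may be arbitrary continuous functions.
Their arguments range over compact sets that do not depend on the input, and averaging does not increase uniform errors.
They can therefore be replaced by multilayer perceptrons at an arbitrarily small loss.
A \emph{network} includes the choice of $s$, $\ell$ and $m$.

We say that \crawl{} \emph{approximates} a real parameter $\Phi$ on a class of inputs if for every $\eps>0$ there is one network $\mathcal N$ with $\E|\mathcal N(G)-\Phi(G)|\le\eps$ for all inputs $G$ in the class.

\subsubsection*{Asymptotic Runtime}
Given the degrees, a fixed network uses $O(n)$ neighbor samples, adjacency tests and filter evaluations, whatever the number of edges.

\section{Expressiveness}

A \emph{pattern} is a connected simple graph $F$ with at least one edge.
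We write $|F|$ for its number of nodes.
Its \emph{density} in an input is
\[
t(F,G)=\frac{\hom(F,G)}{n\,\Delta^{|F|-1}}\in[0,1].
\]
For $\Delta=n$ this is the usual homomorphism density.
For bounded $\Delta$ it is proportional to the count per node.
Non-injective homomorphisms contribute $O(1/\Delta)$.
We say that \crawl{} \emph{counts} $F$ if it approximates $t(F,\cdot)$.

The \emph{blocks} of $F$ are its bridges and its maximal 2-connected subgraphs.
A graph is \emph{traceable} if it has a Hamiltonian path.
Two considerations suggest what to expect at large degrees.
\begin{enumerate}
\item[(i)] A window rarely repeats a node, so it shows a traceable graph. Pooling allows a network to glue such graphs at single nodes.
\item[(ii)] A path alternates between the sides of a bipartite graph. Doubling one side and halving the other does not change the number of walks that use both sides equally often.
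\end{enumerate}
By (i), one might expect that all blocks must be traceable.
In fact only the loss described in (ii) is permanent.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(1)] \crawl{} counts every balanced pattern on the class of all inputs.
\item[(2)] \crawl{} counts no other pattern, even on regular graphs, with either uniform or non-backtracking walks.
Moreover, if it approximates a linear combination of densities of pairwise non-isomorphic patterns on all inputs, then every pattern with a nonzero coefficient is balanced.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:pos} and~\ref{sec:neg}.
Two comments on their scope are in order.
The proof of (1) uses compactness and gives no explicit bound on the window size.
Part (2) concerns mean pooling, the natural readout for a density.
Sum pooling can amplify the $O(1/\Delta)$ fraction of windows that repeat a node, and we claim no lower bound for it.

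\paragraph{Notation}
A \emph{node function} assigns a value in $[0,1]$ to every node of every input.
For a pattern $F$ with root $o$ and node functions $f=(f_u)_{u\in V(F)}$, called \emph{weights}, let
\[
t_v(F,f)=\Delta^{1-|F|}\sum_{\substack{\phi:F\to G\\ \phi(o)=v}}\ \prod_{u\in V(F)}f_u(\phi(u))\ \in[0,x(v)],
\]
where $\phi$ ranges over homomorphisms.
We omit $f$ if all weights are $1$.
Then $t(F,G)$ is the mean of $t_v(F)$ over all nodes $v$.
An approximation \emph{in mean} is one whose absolute error, averaged over the nodes, can be made arbitrarily small uniformly over all inputs.

\paragraph{Distinguishing Graphs}
A sequence of inputs $G_i$ is \emph{growing} if $\Delta_i\to\infty$ and all degrees of $G_i$ are at least $c\Delta_i$, for some constant $c>0$.
Two sequences are \emph{indistinguishable} if $\E|\mathcal N(G_i)-\mathcal N(G_i')|\to0$ for every network $\mathcal N$.
In Section~\ref{sec:neg} we also prove that balanced densities account for everything a network sees.

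\begin{theorem}\label{thm:indist}
Two growing sequences are indistinguishable if and only if $t(F,G_i)-t(F,G'_i)\to0$ for every balanced pattern $F$.
This holds for uniform and for non-backtracking walks.
\end{theorem}

\paragraph{Computing Node Functions}
A node function $f$ is \emph{computable} if the following holds for every $\eps>0$ and all sufficiently large even $s$.
There is a stack of layers with window size $s$ and a $[0,1]$-valued coordinate $\hat f$ such that, for $\ell=s$ and all sufficiently large $m$,
\[
\E\,\frac1n\sum_v x(v)\,|\hat f(v)-f(v)|\le\eps\qquad\text{on every input.}
\]

\begin{observation}\label{obs:closure}
A node function that is approximated in mean by polynomials in computable functions is computable.
If $v\mapsto t_v(F)$ is computable, then \crawl{} counts $F$.
\end{observation}

\begin{proof}
Run the stacks for the arguments of the polynomial on the same walks, in disjoint coordinates.
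Add a layer whose filter evaluates the polynomial on the central row and clips it to $[0,1]$.
This Lipschitz function is evaluated correctly at $v$ unless no window is centered at $v$.
Since $x$ is a stationary measure and $x\le1$, the expected number of such windows is at least $mx(v)$.
The walks are independent, so the failures cost at most $x(v)e^{-mx(v)}\le1/m$ per node.

For the second claim, let $\hat f$ estimate $t_v(F)$.
Let a last layer output $\min(\hat f(v),x(v))$, or $0$ if no window is centered at $v$.
Its error $e(v)$ is at most $x(v)$, so $e(v)^2\le x(v)e(v)$.
By Cauchy--Schwarz the unweighted mean error is small too.
\end{proof}

We begin with the patterns that a window shows directly.

\begin{lemma}\label{lem:trace}
If $F$ is a rooted traceable pattern and the weights $f$ are computable, then $v\mapsto t_v(F,f)$ is computable.
\end{lemma}

\begin{proof}
Let $u_a,\dots,u_b$ be a Hamiltonian path, indexed so that $u_0$ is the root.
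Take $s\ge2|F|$ and index each walk as $w_{-s/2},\dots,w_{s/2}$.
Define
\[
g(w)=\mathbf 1[u_i\mapsto w_i\text{ is a homomorphism}]\prod_{a<i<b}x(w_i)\prod_{a\le i\le b}f_{u_i}(w_i),
\qquad
S_g(v)=\frac1m\sum_{w:\,w_0=v}x(w_{-s/2})\,g(w),
\]
where the sum is over the sampled walks.
The indicator is a product of adjacency bits.
The factor $x(w_{-s/2})$ makes the walk stationary: a given segment $(y_a,\dots,y_b)$ receives expected weight $\Delta^{-1}\prod_{a<i<b}\deg(y_i)^{-1}$.
Hence $\E S_g(v)=t_v(F,f)$ and $\E S_1(v)=x(v)$.
Both variables have variance at most $1/m$.

The network has only estimates $\hat f_u$, of error $\eps$, and they depend on the same walks.
Let $\hat g$ be defined from these estimates.
Put $Z_{i,y}=\frac1m\sum_{w:\,w_i=y}x(w_{-s/2})$, which has mean $x(y)$ and variance at most $1/m$.
Then
\[
\E\,\frac1n\sum_v|S_{\hat g}(v)-S_g(v)|
\le\E\,\frac1n\sum_{i,y}Z_{i,y}\,|\hat f_{u_i}(y)-f_{u_i}(y)|
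\le|F|\,(\eps+m^{-1/2}).
\]

Let $mS_*(v)$ be the number of windows centered at $v$.
Mean pooling provides $S_{\hat g}/S_*$, $S_1/S_*$ and $x(v)$.
From these a continuous update computes $\hat t=x(v)S_{\hat g}/\max(S_1,\eps S_*)$, with $\hat t=0$ if $S_*=0$.
Since $S_{\hat g}\le S_1$, we have $|\hat t-S_{\hat g}|\le|x(v)-S_1|+\eps S_*$.
The mean of $S_*$ over all nodes is $1$.
So the expected mean error of $\hat t$ is at most $(|F|+2)(\eps+m^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (1)}\label{sec:pos}

We describe the surroundings of a node by a limit object.
Fix a finite set of colors, some but not all of which are \emph{marked}.
A \emph{host} $\Gamma$ consists of a standard $\sigma$-finite measure space $(\Omega,\mu)$, a measurable coloring $\chi$ of $\Omega$, and a symmetric measurable kernel $W:\Omega^2\to[0,1]$.
We require that $\int W(y,z)\,d\mu(z)\le1$ for all $y$, and that the set $N$ of points with a marked color has measure at most $1$.
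The set $N$ will represent the neighborhood of the node.
The density of a finite simple graph $H$ with coloring $\chi_H$ is
\[
d(H,\Gamma)=\int\prod_{uu'\in E(H)}W(y_u,y_{u'})\prod_{u\in V(H)}\mathbf 1[\chi(y_u)=\chi_H(u)]\,d\mu(y_u).
\]
It is at most $1$ if $H$ is connected and has a marked node.

A \emph{$0$-probe} is a colored graph with a Hamiltonian cycle and at least two marked nodes.
For $j\in\{1,2\}$, a \emph{$j$-probe} is a connected colored graph whose nodes are covered by $j$ disjoint paths, each with two distinct marked ends.
Every probe becomes traceable when we add a root adjacent to its marked nodes.
The following rigidity theorem is the core of the proof.

\begin{theorem}\label{thm:rigid}
Suppose that two hosts give the same density to every probe.
Let $H$ be a connected colored graph with at least one edge and a marked node $a$.
Suppose that $H$ is not bipartite, or that the side containing $a$ is larger than the other side by $j\in\{0,1,2\}$.
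Then the two hosts give the same density to $H$.
\end{theorem}

We use three known facts about \emph{graphons}, that is, symmetric kernels with values in $[0,1]$ on standard probability spaces.
A graphon defines an infinite random graph: sample independent points and join each pair with the probability given by the kernel.
\begin{enumerate}
\item[(G1)] A sequence of graphons with countable colorings, whose color distributions are tight, has a subsequence along which all colored densities converge to those of a colored graphon. This is the Aldous--Hoover theorem for dissociated arrays \cite[Chapter~7]{kallenberg}, applied to a weak limit of the infinite random graphs.
\item[(G2)] If two graphons have the same densities, then there are measure-preserving maps from a common probability space under which their pullbacks agree almost everywhere \cite{bcl}, \cite[Section~13.2]{lovasz}.
\item[(G3)] Call a nonzero kernel \emph{connected} if it does not vanish almost everywhere between two complementary sets of positive measure. Every graphon splits into countably many connected components and a part without edges. It is connected if and only if its infinite random graph is almost surely connected \cite{janson}.
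\end{enumerate}
Fact (G2) extends to colors $1,\dots,q$, with equal pullbacks of the colorings, by applying it to the kernel $(\chi(y)+\chi(z)+W(y,z)/2)/(2q+1)$.
The decomposition in (G3) depends only on null sets, so it applies to hosts.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $j=0$ if $H$ is not bipartite.
If $j\ge1$, we first pass to the \emph{double covers} of both hosts.
The space becomes $\Omega\times\{+,-\}$, the kernel joins only points of opposite sign, and the sign becomes part of the color.
Only marked points of sign $+$ remain marked.
The density of a connected colored graph in the cover is $0$ if some edge joins equal signs, and equals its old density otherwise.
So the covers agree on all probes.
We give sign $+$ to the side of $H$ that contains $a$, and sign $-$ to the other side.

Consider connected colored graphs with an edge and a marked node.
If $j=0$, call such a graph \emph{relevant} if it is not bipartite or has equal sides.
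If $j\ge1$, call it relevant if it has $j$ more nodes of sign $+$ than of sign $-$.
The graph $H$ is relevant, and so is every $j$-probe of positive density.
We show that agreement on $j$-probes implies agreement on all relevant graphs.

\medskip\noindent\emph{Step 1: Localizing long paths.}
Fix $\beta>1$.
Let $\nu$ be $\beta\mu$ on $N$ and $\mu$ elsewhere.
Using $\nu$ multiplies the density of a colored graph by $\beta$ for each marked node, in both hosts.
We take densities with respect to $\nu$ until the last paragraph of the proof.

Let $A$ be the self-adjoint operator on $L^2(\nu)$ with kernel $W$.
Its compression to $\Omega\setminus N$ has norm at most $1$ by the Schur test.
The remainder is Hilbert--Schmidt, because $\int_N\int_\Omega W^2\,d\nu\,d\nu\le\beta^2$.
By Weyl's theorem, the spectrum of $A$ outside $[-1,1]$ consists of isolated eigenvalues of finite multiplicity.

For a component $C$ let $\lambda_C$ be the norm of $A$ on $C$.
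Call $C$ \emph{heavy} if $\lambda_C\ge2$.
There are finitely many heavy components, and each meets $N$ in positive measure.
On a heavy component, $\lambda_C$ is an eigenvalue.
By the Perron--Frobenius theorem it is simple and has a unit eigenfunction $\psi_C$ that is positive almost everywhere on $C$.
We extend $\psi_C$ by zero.

Suppose there is a heavy component.
Let $\lambda$ be the largest value of $\lambda_C$ in the two hosts together.
Let $\mathcal C$ and $\mathcal C'$ be the sets of components attaining it in the first and the second host.
Steps 2--4 will show that
\begin{equation}\label{eq:top}
\sum_{C\in\mathcal C}d(J,C)=\sum_{C\in\mathcal C'}d(J,C)\qquad\text{for every relevant }J.
\end{equation}

\medskip\noindent\emph{Step 2: Obtaining independent samples.}
Each of these components is a graphon under the probability measure $\pi_C=\psi_C^2\nu$.
Write $\tau(J,C)$ for densities under $\pi_C$.
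Define the positive number
\[
\omega_C=\pi_C(N)^2\quad\text{if }j=0,\qquad
\omega_C=\Big(\int_N\psi_C\,d\nu\Big)^{2j}\quad\text{if }j\ge1 .
\]
We claim that
\begin{equation}\label{eq:mix}
\sum_{C\in\mathcal C}\omega_C\,\tau(J,C)=\sum_{C\in\mathcal C'}\omega_C\,\tau(J,C)
\end{equation}
for every connected colored graph $J$ with an edge and a marked node.

As $r\to\infty$, the operators $M_r=((\lambda+A)/2\lambda)^r$ converge in norm to the projection onto the $\lambda$-eigenspace.
The kernel of $A_r=\lambda^{-2}AM_rA$ is $\lambda^{-2}\langle W(y,\cdot),M_rW(z,\cdot)\rangle$, and $\|W(y,\cdot)\|^2\le\beta$.
So these kernels are uniformly bounded.
They converge to $\sum_{C\in\mathcal C}\psi_C(y)\psi_C(z)$ in the first host, and to the corresponding sum in the second.
Also, $A_r$ is a linear combination of $A^2,\dots,A^{r+2}$, with the same coefficients in both hosts.
Inserting a factor $A_r(y,z)$ into a density therefore gives a linear combination of densities in which $y$ and $z$ are joined by a new path.

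Let $u_1,\dots,u_q$ be the nodes of $J$.
Add new nodes $a_i,b_i$ that range over $N$, and insert a factor $A_r$ between consecutive nodes of the following sequences:
\[
\begin{array}{ll}
j=0:&(a_1,b_1,u_1,\dots,u_q,a_1),\\
j=1:&(a_1,u_1,\dots,u_q,b_1),\\
j=2:&(a_1,u_1,b_1)\text{ and }(a_2,u_2,\dots,u_q,b_2).
\end{array}
\]
The resulting integral is a linear combination of densities of $j$-probes, so it is the same in both hosts.
Since $J$ has finite density and $\nu(N)<\infty$, we may let $r\to\infty$ under the integral.
In the limit all nodes lie in one component $C$, because $J$ is connected.
Each $u_i$ receives the factor $\psi_C^2$, and the new nodes contribute $\omega_C$.
This proves \eqref{eq:mix}.

\medskip\noindent\emph{Step 3: Separating the components.}
We extend \eqref{eq:mix} to every nonempty colored graph $J$, say on $\{1,\dots,q\}$.
Sample the random colored graph on $\{1,\dots,M\}$ from $(C,\pi_C)$.
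Let $E_M$ be the event that it contains a connected colored supergraph of $J$, on some subset of $\{1,\dots,M\}$, with an edge and a marked node.
The union of two compatibly colored such supergraphs is again one.
By inclusion--exclusion, $\Pr(E_M)$ is thus a linear combination of densities covered by Step 2, with coefficients independent of $C$.
By (G3) and $\pi_C(N)>0$, we have $\Pr(E_M)\to\tau(J,C)$.
This gives the extension.

Each function $\tau(\cdot,C)$ is nonzero and multiplicative under disjoint union.
By Dedekind's lemma, distinct nonzero multiplicative functions on a semigroup are linearly independent.
Call two components \emph{equivalent} if they define the same function $\tau$.
It follows that every equivalence class has the same total weight $\sum\omega_C$ in $\mathcal C$ as in $\mathcal C'$.

\medskip\noindent\emph{Step 4: Undoing the change of measure.}
To prove \eqref{eq:top}, it remains to show that equivalent components $C,C'$ satisfy
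\begin{equation}\label{eq:ratio}
d(J,C)/\omega_C=d(J,C')/\omega_{C'}\qquad\text{for every relevant }J.
\end{equation}
By (G2) we may pull both back to one colored graphon $W$ on a probability space $(S,\pi)$.
It is connected by (G3).
Let $\psi,\psi'$ be the pullbacks of the two eigenfunctions.
Then $d(J,C)$ and $d(J,C')$ are the densities of $J$ under the measures $\psi^{-2}\pi$ and $\psi'^{-2}\pi$.

The eigenvalue equation reads $\int W(y,z)\psi(z)^{-1}d\pi(z)=\lambda\psi(y)$.
So $\rho(y,z)=W(y,z)/(\lambda\psi(y)\psi(z))$ is a probability density on $S^2$ whose marginals are both $\pi$.
The same holds for the density $\rho'$ defined from $\psi'$.
With $\theta=\log(\psi/\psi')$ we have $\rho'(y,z)=e^{\theta(y)+\theta(z)}\rho(y,z)$.
Equality of the marginals gives
\[
\iint\big(e^{\theta(y)+\theta(z)}-1\big)\big(\tanh\theta(y)+\tanh\theta(z)\big)\,\rho(y,z)\,d\pi(y)\,d\pi(z)=0 .
\]
Both brackets have the sign of $\theta(y)+\theta(z)$.
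Therefore
\[
\theta(y)=-\theta(z)\qquad\text{for almost all }(y,z)\text{ with }W(y,z)>0 .
\]

Passing from $d(J,C)$ to $d(J,C')$ multiplies the integrand by $\exp(2\sum_u\theta(y_u))$.
Let $j=0$.
If $J$ is not bipartite, then $\theta$ vanishes at all nodes of almost every copy of $J$.
If $J$ has equal sides, then the values of $\theta$ cancel.
So $d(J,C)=d(J,C')$, and clearly $\omega_C=\omega_{C'}$.

Now let $j\ge1$.
The product of $\theta$ and the sign is constant along edges.
By connectivity it is almost everywhere equal to a constant $\theta_0$.
Hence $d(J,C')=e^{2j\theta_0}d(J,C)$.
All marked points have sign $+$, so $\omega_{C'}=(\int_N\psi'^{-1}d\pi)^{2j}=e^{2j\theta_0}\omega_C$.
This proves \eqref{eq:ratio}, and with it \eqref{eq:top}.

\medskip\noindent\emph{Step 5: Removing the components.}
The density of a connected graph with an edge is the sum of its densities in the components.
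By \eqref{eq:top}, the hosts still agree on all $j$-probes after we delete $\mathcal C$ and $\mathcal C'$.
We repeat the argument until no heavy component is left.
This shows that the heavy components contribute equally to the density of $H$ in the two hosts.

The same is then true for densities under $\mu$.
Let $C$ be any component that meets $N$ in positive measure.
Choose a set $Y\subseteq C$ of finite measure, contained in $N$ or disjoint from it, with $\int_{N\cap C}\int_YW>0$.
Testing $A$ on the indicators of $N\cap C$ and $Y$ shows that $\lambda_C$ is at least a positive constant times $\sqrt\beta$.
So $C$ is heavy for all large $\beta$.
The other components do not contribute to the density of $H$.
Letting $\beta\to\infty$ completes the proof.
\end{proof}

\begin{remark}\label{rem:one}
Suppose in addition that, in each of the two double covers, the marked set has positive measure and lies in a single component.
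Then the conclusion holds for bipartite $H$ with sides of any size.
Indeed, run the proof with $j=1$ and large $\beta$.
Step 3 forces $\mathcal C=\{C\}$ and $\mathcal C'=\{C'\}$, with $C,C'$ equivalent and $\omega_C=\omega_{C'}$.
Hence $\theta_0=0$ in Step 4.
\end{remark}

Next we turn rigidity into uniform approximation.
A connected colored graph is \emph{anchored} if every node lies on a path between two distinct marked nodes.
All probes are anchored.
A \emph{step host} consists of finitely many bounded intervals, with the coloring constant on each interval and the kernel constant on each pair of intervals.

\begin{lemma}\label{lem:poly}
Let $H$ be anchored and satisfy the hypothesis of Theorem~\ref{thm:rigid}.
Then $d(H,\cdot)$ is a uniform limit, over all step hosts, of polynomials in densities of probes.
\end{lemma}

\begin{proof}
We first show that every sequence of step hosts has a subsequence along which all anchored densities converge to those of a host.

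For a step host let $A$ be its operator with respect to $\mu$, and put $\zeta=\sum_{i\ge0}2^{-i-1}A^i\mathbf 1_N$.
Each $A^i\mathbf 1_N$ has integral at most $1$, and so does $\zeta$.
Arrange the intervals along $[0,\infty)$ so that $\zeta$ is non-increasing, and pad with isolated unmarked points.
Then $A^i\mathbf 1_N\le2^{i+1}/M$ on $[M,\infty)$.
Suppose a node $u$ of an anchored graph splits a path between marked nodes into parts of lengths $i$ and $i'$.
Extend this path to a spanning tree, drop all other edges, and integrate out the nodes off the path.
This shows that the maps with $y_u\ge M$ contribute at most
\begin{equation}\label{eq:tail}
\int_M^\infty (A^i\mathbf 1_N)(A^{i'}\mathbf 1_N)\,d\mu\le2^{i+1}/M .
\end{equation}

Now give $[i-1,i)$ probability $2^{-i}$ and add the index $i$ to its color.
Apply (G1), and undo the weights in the limit.
For every integer $M$, all densities restricted to indices at most $M$ converge.
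In these restrictions every star has density at most $M$, whatever its number of leaves.
So the degrees in the limit are at most $1$ almost everywhere, and after a change on a null set the limit is a host.
By \eqref{eq:tail} and monotone convergence, the unrestricted anchored densities converge as well.

To each step host associate the vector consisting of all probe densities and the density of $H$.
The closure of the set of these vectors is compact in the product topology.
We have just shown that each of its points comes from a host.
By Theorem~\ref{thm:rigid}, the probe coordinates separate its points.
The Stone--Weierstrass theorem finishes the proof.
\end{proof}

Theorem~\ref{thm:rigid} will be applied to a block with its root deleted, and the deletion may destroy all odd cycles.
We repair this by adding twins.
A \emph{twin} of a node $u$ is a new node of weight $1$ with the same neighbors as $u$.

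\begin{lemma}\label{lem:twin}
Let $B$ be a rooted 2-connected pattern with weights $f$, let $u\in V(B)$, and let $M\ge1$.
Let $B_i$ arise from $B$ by adding $i$ twins of $u$.
Then $t_v(B,f)$ is approximated in mean by linear combinations of the $t_v(B_i,f)$ with $i\ge M$.
\end{lemma}

\begin{proof}
For a homomorphism from $B-u$ to $G$, let $c\Delta$ be its number of extensions to $B$.
Then $c\in[0,1]$, and adding $i$ twins multiplies each term of $t_v(B,f)$ by $c^i$.
The polynomial $P_q(c)=\Pr[\mathrm{Bin}(q,c)\ge M]$ contains only monomials of degree at least $M$.
Moreover,
\[
c\,(1-P_q(c))=\sum_{i<M}\frac{i+1}{q+1}\Pr[\mathrm{Bin}(q+1,c)=i+1]\le\frac Mq .
\]
Since $B-u$ is connected, it has at most $n\Delta^{|B|-2}$ homomorphisms to $G$.
So multiplying each term of $t_v(B,f)$ by $P_q(c)$ causes a mean error of at most $M/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
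Root $F$ at any node $o$.
Then $t_v(F)$ is the product of $t_v(B,f)$ over the blocks $B$ containing $o$.
Here $f_o=1$, and every other $f_u$ is the rooted density of the part of $F$ that hangs off $B$ at $u$, or $1$ if there is none.
By induction and Observation~\ref{obs:closure}, it suffices to show that $t_v(B,f)$ is computable for a balanced block $B$ and computable weights with $f_o=1$.

Lemma~\ref{lem:trace} handles a single edge, so let $B$ be 2-connected.
If $B$ is not bipartite, apply Lemma~\ref{lem:twin} with $u=o$ and $M=1$.
Each $B_i$ is 2-connected, and $B_i-o$ contains a copy of $B$.
We may therefore assume that $B-o$ is not bipartite.
If $B$ is bipartite, then in $B-o$ the side containing the neighbors of $o$ is larger than the other side by $0$, $1$ or $2$.

Given $G$ and $v$, define a step host as follows.
Each node $y$ becomes an interval of length $1/\Delta$, and the kernel is the adjacency relation.
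A color consists of a set $X\subseteq V(B)$ and a bit that says whether it is marked.
The interval of $y$ is marked if $y$ is adjacent to $v$.
A fraction $\prod_{u\in X}f_u(y)\prod_{u\notin X}(1-f_u(y))$ of it receives the set $X$.

Then $t_v(B,f)$ is the sum of $d(H,\cdot)$ over all colorings $H$ of $B-o$ in which each node belongs to its own set and the neighbors of $o$ are marked.
Every node of $B$ lies on a cycle through $o$, so each such $H$ is anchored.
By Lemma~\ref{lem:poly}, $t_v(B,f)$ is a uniform limit of polynomials in probe densities.

Finally, add to a probe a root adjacent to its marked nodes.
Use inclusion--exclusion to express that its unmarked nodes are not adjacent to the root.
This writes the probe density as a signed sum of terms $t_v(F',f')$, with $F'$ traceable and $f'$ computable.
Lemma~\ref{lem:trace} and Observation~\ref{obs:closure} complete the proof.
\end{proof}

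\subsection{Proof of Theorem~\ref{thm:main} (2)}\label{sec:neg}

We first bound what a network can see.
The argument has to allow for sampling noise, since noise can break symmetries between nodes and is shared by all layers.

\begin{lemma}\label{lem:upper}
Fix a network and $c,\eps>0$.
There is a linear combination $\Phi$ of balanced densities, with vector coefficients, such that $\E\|\bar h-\Phi(G)\|\le\eps$ whenever $\Delta$ is large enough and all degrees are at least $c\Delta$.
The same $\Phi$ works for uniform and for non-backtracking walks.
\end{lemma}

\begin{proof}
Implicit constants may depend on the network and on $c$.
Let $V_0=\{v\}$, and let $V_{i+1}$ consist of all nodes on sampled walks that meet $V_i$.
The \emph{cluster} of $v$ is the set of sampled walks that meet $V_{L-1}$.
The bounded vector $h^{(L)}(v)$ is determined by the coincidences among the positions of these walks, the adjacency bits within each walk, and the values of $x$.
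It is continuous in the latter.

\smallskip\noindent\emph{Clusters are small trees.}
Each particular walk of length $\ell$ is sampled $O(\Delta^{-\ell})$ times in expectation.
There are $O(\Delta^\ell)$ walks through a given node.
Only $O(\Delta^{\ell-1})$ of them repeat a node or contain a second given node.
Fix a node set $S$ of bounded size, and consider sequences of $r$ distinct sampled walks in which each walk meets $S$ or an earlier walk.
By independence, the expected number of such sequences is $O_r(1)$.
It is $O_r(1/\Delta)$ if we also require the last walk to repeat a node or to meet the union of $S$ and the earlier walks twice.

Any two walks of a cluster lie in such a sequence with $S=\{v\}$ and $r\le2L$.
So the size of a cluster has a bounded second moment.
Moreover, with probability $1-o(1)$ the cluster is a rooted tree $T$ composed of directed paths of length $\ell$ that are glued at single nodes.
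Up to an arbitrarily small error, only finitely many such shapes $T$ matter.

Resampling one walk affects only nodes whose old or new cluster contains it.
Taking $S$ to be the nodes of its old and new versions shows that the number of affected nodes has a bounded second moment.
By the Efron--Stein inequality, $\bar h$ has variance $O(1/n)$.
Since $n\ge c\Delta$, it remains to approximate $\E\bar h$.

\smallskip\noindent\emph{The contribution of one shape.}
Fix a possible shape $T$, and let $I$ be the set of its nodes that correspond to $V_{L-1}$.
Each node of $I$ starts exactly $m$ of the paths.
With $P$ the transition matrix of the uniform walk, put
\[
\Lambda(y)=m\sum_{i=1}^{\ell}\sum_zP^i(z,y)
=m\sum_{i=1}^{\ell}\Delta^{-i}\sum_{\text{walks }z_0,\dots,z_i=y}\ \prod_{r<i}x(z_r)^{-1}.
\]
Let $\phi:T\to G$ be an injective homomorphism.
The cluster of the image of the root equals $\phi(T)$ exactly if the prescribed walks are sampled and all other walks avoid $\phi(I)$.
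Each other walk starts outside $\phi(I)$ and hits it with probability $O(1/\Delta)$.
These probabilities sum to $\sum_{u\in I}\Lambda(\phi(u))+O(1/\Delta)$.
For either sampler, the event therefore has probability
\[
a_T\,\Delta^{1-|T|}\Big(\prod_{(u,u')\text{ a step of }T}x(\phi(u))^{-1}\prod_{u\in I}e^{-\Lambda(\phi(u))}+O(1/\Delta)\Big),
\]
where $a_T$ depends only on $T$ and $m$.

Multiply by the resulting embedding, sum over $\phi$, and divide by $n$ and by the number of automorphisms of the shape.
Including non-injective $\phi$ costs $O(1/\Delta)$.
The summand is a continuous function of the values of $x$ and $\Lambda$ and of the adjacency bits within the paths.
Approximate it by a polynomial.
Now $x(y)$ is the rooted density of an edge, and $1/x$ is a uniform limit of polynomials on $[c,1]$.
So $\Lambda(y)$ is a uniform limit of linear combinations of rooted tree densities.

Thus the contribution of $T$ is approximated by a linear combination of densities of graphs that arise from $T$ by adding chords within single paths and attaching trees.
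Each block of such a graph is an edge or is spanned by a segment of one path.
It is therefore traceable, and the sides of a traceable bipartite graph differ by at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indist}]
If the balanced densities agree asymptotically, then Lemma~\ref{lem:upper} and the uniform continuity of the readout give indistinguishability.
For uniform walks, the converse follows from Theorem~\ref{thm:main}~(1).
By Lemma~\ref{lem:upper}, the two samplers give asymptotically equal outputs on a growing sequence, so the converse holds for both.
\end{proof}

We now construct regular graphs whose densities can be prescribed block by block.

\begin{lemma}\label{lem:tiles}
For every graph $Q$ with at least one edge there are regular graphs $G_r(Q)$ of degree $2r|E(Q)|$ such that, for every pattern $F$,
\[
\lim_{r\to\infty}t(F,G_r(Q))=(2|E(Q)|)^{1-|F|}\prod_{B\text{ a block of }F}\hom(B,Q).
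\]
\end{lemma}

\begin{proof}
Let $r\ge3$.
Take a bipartite multigraph with $r$ left nodes and one right node, in which each left node has one edge labeled $u$ for every $u\in V(Q)$.
Since free groups are residually finite, it has a finite cover of girth greater than $2r$.
The nodes of $G_r(Q)$ are the left nodes of this cover.
Each right node has $r$ neighbors for each label.
Join two of its neighbors whenever their labels are adjacent in $Q$, and call the resulting subgraph a \emph{tile}.

By the girth condition, two tiles share at most one node, and every cycle of length at most $r$ lies in one tile.
For each label, a node lies in exactly one tile in which it carries that label.
So the degree is $r\sum_u\deg_Q(u)=2r|E(Q)|$.

For $r\ge|F|$, an injective homomorphism from $F$ maps every block into one tile.
Given the image of one node of a block $B$, there are $(1+O(1/r))\hom(B,Q)\,r^{|B|-1}$ injective homomorphisms from $B$ into a tile.
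Multiply these numbers along the block tree and use $\sum_B(|B|-1)=|F|-1$.
The maps that are not injective on $F$ change the density by $O(1/r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $q$ be at least the order of every pattern under consideration.
Form the disjoint unions
\[
Q=K_{1,12}+5K_{3,4}+K_q,\qquad Q'=6K_{2,6}+K_q .
\]
They have the same number of edges.
A non-bipartite block on at most $q$ nodes has the same positive number of homomorphisms to both.
If a block $B$ is bipartite with sides of sizes $i$ and $i+j$, then $\hom(B,K_{a,b})=(ab)^i(a^j+b^j)$.
Hence
\[
\hom(B,Q)-\hom(B,Q')=12^i\big(1+12^j+5(3^j+4^j)-6(2^j+6^j)\big).
\]
The bracket is $0$ for $j=0$ and $j=1$, and it is $30$ for $j=2$.
It is positive for $j\ge3$, because then $12^j\ge8\cdot6^j$.
By Lemma~\ref{lem:tiles}, the limit
\[
\delta_F=\lim_{r\to\infty}\big(t(F,G_r(Q))-t(F,G_r(Q'))\big)
\]
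is zero for all balanced $F$, and positive for all other $F$ with $|F|\le q$.
By Theorem~\ref{thm:indist} the two sequences are indistinguishable.
So if $F$ is not balanced, no network has error less than $\delta_F/2$ on all regular graphs.

Now suppose that \crawl{} approximates $\sum_Fa_F\,t(F,\cdot)$ on all inputs.
Let $J$ be an input with degree bound $D$.
Densities are multiplicative under the tensor product when degree bounds are multiplied.
So $G_r(Q)\times J$ and $G_r(Q')\times J$ are growing and indistinguishable.
It follows that
\[
\sum_Fa_F\,\delta_F\,D^{1-|F|}\hom(F,J)=0 .
\]
The functions $\hom(F,\cdot)$ are linearly independent \cite[Chapter~5]{lovasz}.
Choose finitely many graphs $J$ that witness this, delete their isolated nodes, and use a common bound $D$.
We obtain $a_F\delta_F=0$ for every $F$.
\end{proof}

\section{Ablation Study}

The counterexamples have degrees that are unbounded but much smaller than $n$, and they rely on walks that rarely step back.
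We examine these two ingredients separately and prove that each is needed.

\subsection{Influence of the Density}

For fixed $\Delta$, a uniform walk performs a given traversal of a small subgraph with constant probability, and the identity bits record it.
This is the mechanism behind the subgraph detection in \cite{crawl}.
At the other extreme, $\Delta=n$, revisits are negligible.
The obstruction vanishes nevertheless.

\begin{theorem}\label{thm:dense}
On inputs with $\Delta=n$, \crawl{} approximates every graphon parameter that is continuous in the cut distance.
\end{theorem}

\begin{proof}
The space of graphons is compact in the cut distance, and densities are continuous and separate its points \cite{lovasz}.
By Theorem~\ref{thm:main}~(1) and Stone--Weierstrass, it suffices to show that two graphons $W,W'$ with the same balanced densities have the same densities.

Rooted balanced patterns are closed under gluing at the root, which multiplies their rooted densities.
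So the vectors of rooted balanced densities at a random point have the same moments in $W$ and $W'$, and hence the same law.
Couple random points $y,y'$ so that these vectors agree almost surely.
In particular $y$ and $y'$ have the same degree.
If it is zero, the rooted densities of all patterns vanish at both points.

Otherwise form a host from $W$ by marking a fraction $W(y,z)$ of each point $z$, and likewise for $W'$ and $y'$.
These hosts agree on all probes, because traceable graphs are balanced.
In the double cover, the marked set is the neighborhood of $(y,-)$.
For almost every $y$ it lies in a single component, and the same holds for $y'$.
By Theorem~\ref{thm:rigid} and Remark~\ref{rem:one}, the hosts agree on all connected graphs with a marked node.
The rooted density of a pattern $F$ is a product over the components of $F-o$ of sums of such densities.
So all rooted densities agree, and we average over the coupling.
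\end{proof}

\subsection{Influence of the Walk Strategy}\label{sec:return}

A \emph{returning walk} makes a uniform first step and flips a fair coin before each later step.
On heads it goes back to the previous node, and on tails it goes to a uniformly random neighbor.
The coin is recorded as one more feature bit.

\begin{theorem}\label{thm:return}
With returning walks, \crawl{} counts every pattern on all inputs.
Hence it approximates every parameter that is a uniformly continuous function of the vector of all densities, in the product topology.
\end{theorem}

\begin{proof}
Both kinds of step preserve the uniform measure on directed edges.
So $x$ remains stationary, and Observation~\ref{obs:closure} still holds.

We extend Lemma~\ref{lem:trace} to patterns $F$ with a spanning caterpillar, that is, a path with pendant leaves.
A caterpillar has a traversal in which every step either enters a new node or undoes the previous step.
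Suppose the traversal has $r+1$ steps, and place a visit to the root at the center of the window.
Let $g$ check that the coins of the last $r$ steps are as prescribed and that the visited nodes form a homomorphic image of $F$.
Multiply by the weights, and by the value of $x$ at the start of each of those $r$ steps that enters a new node.
Then $\E S_g(v)=2^{-r}t_v(F,f)$.
The error analysis is unchanged, and Observation~\ref{obs:closure} removes the factor $2^{-r}$.

Now let $B$ be any 2-connected block.
Apply Lemma~\ref{lem:twin} with $M=|B|$ to each original node in turn, choosing each accuracy after the previous coefficients are fixed.
This approximates $t_v(B,f)$ in mean by linear combinations of weighted densities of blow-ups of $B$ in which every node has more than $|B|$ copies.
A depth-first traversal of a spanning tree of $B$ lifts to a path that meets every class of such a blow-up.
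Every remaining node has a neighbor on this path, so the blow-up has a spanning caterpillar.
Thus $t_v(B,f)$ is computable whenever $f$ is.
Induction over the blocks proves the first claim, and Stone--Weierstrass gives the second.
\end{proof}

\section{Conclusion}

We have determined which patterns a single \crawl{} network with mean pooling can count on graphs of every size and density.
They are exactly the balanced patterns.
On nearly regular graphs of large degree, their densities describe everything the network sees.
Windows along a walk thus reveal much more than the subgraphs they contain.
They miss only information about the proportions of bipartite clusters, and a sampler that steps back recovers it.

Two questions remain open.
First, our proof does not say how the window size and the number of walks must grow with the accuracy when a balanced block is not traceable.
Second, normalizing by the maximum degree discards much of the structure of graphs with a few very large hubs, and it would be interesting to find the corresponding classification under a local normalization.
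On the practical side, the experiments in \cite{crawl} favor non-backtracking walks on sparse graphs.
Theorem~\ref{thm:return} gives a reason to test returning walks on graphs of high degree.

\end{document}
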